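# Nearly Stationary Solutions of Deep Non-smooth Compositions in Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Outer smoothing is an efficient way to find *approximate* stationary solutions of non-smooth compositional problems, in which every non-smooth function is differentiated at a slightly wrong argument. The stronger goal is a *nearly* stationary solution, meaning a point close to one where the objective has a small subgradient. Existing guarantees for this goal need weak convexity or a rank condition. Deep ReLU networks generally satisfy neither, and the goal is NP-hard in the worst case.

We show that small random offsets remove the need for both conditions. Consider any composition of smooth maps and $n$ ReLU gates, of any depth, in which each gate has an independent random offset with a unimodal density bounded by $\phi$. We give an algorithm that finds a nearly $\epsilon$-stationary solution with $O(n^{5/2}\epsilon^{-3}+\phi\sqrt n)$ evaluations of the smooth maps and their derivatives, and in **polynomial total time**. The hidden factor is polynomial in the Lipschitz constants, the initial gap and the inverse failure probability. The guarantee holds for the regular subdifferential, so it excludes sharp saddles and ridges. The main tool is a theorem that converts approximate stationarity into near stationarity for most offsets, with no union bound over activation patterns. We extend the result to stochastic oracles and to non-smooth inequality constraints.

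## 1 Introduction

We study the multi-level non-smooth compositional problem

$$
\min_{w\in\mathbb R^d}F(w;b):=\ell(w,z),\qquad z_i=[t_i]_+,\quad t_i=g_i(w,z_1,\dots,z_{i-1})+b_i,\quad i=1,\dots,n. \tag{1}
$$

The functions $\ell$ and $g_i$ are smooth, possibly non-convex, and may be expectations. We call each map $[\cdot]_+$ a *gate* and $b_i$ its *offset*.

Absolute values, maxima and minima can all be written with gates. Hence (1) covers finite-sum coupled compositional optimization (FCCO) with smooth inner functions and piecewise linear outer functions, convex or not. It also covers ReLU networks of any depth, and FCCO objectives placed on top of such networks over a finite data set. Examples are group distributionally robust optimization and hinge penalties for fairness constraints.

Chen, Wang, Yang, Lin and Yang [1] solve non-smooth FCCO by replacing each outer function with its Moreau envelope. They show that this *outer smoothing* yields an approximate stationary solution, and they ask whether such a solution is also nearly stationary. Their positive answer [1, Theorem 4.4] has two restrictions:

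1. The Jacobian of all the inner functions must have full row rank, which is impossible when $n>d$.
2. The objective must be a weakly convex two-level composition, which excludes ReLU networks.

Some assumption is necessary. For general Lipschitz functions, near stationarity needs exponentially many oracle calls [3], and for (1) it is NP-hard (Proposition 4.6). The general theory has therefore turned to Goldstein stationarity [4, 5], which only asks that some average of nearby gradients be small. We ask whether near stationarity is tractable for deep compositions once the instance is slightly perturbed, in the sense of smoothed analysis [7]. We show that it is.

**Table 1.** Polynomial guarantees for non-smooth non-convex compositions. A regular subgradient is also a Clarke subgradient, and near Clarke stationarity implies Goldstein stationarity.

| Method | Objective | Extra condition | Solution |
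|---|---|---|---|
| SONX [2] | weakly convex FCCO | none | nearly stationary |
| SONEX [1] | weakly convex FCCO | full-rank Jacobian | nearly stationary |
| Zhang et al. [4], Jordan et al. [5] | ReLU networks, any depth | none | Goldstein |
| Tian, Zhou and So [6] | two-layer ReLU networks | rank condition on the data | nearly stationary (Clarke) |
| **NESRO (this paper)** | problem (1), any depth | random offsets | nearly stationary (regular) |

**Novelty.** For almost every $b$, the gates that sit at their kinks have independent gradients. This fact alone gives no efficient algorithm. There are $3^n$ activation patterns, and a union bound over them gives only exponentially small margins.

We make no claim that the pattern reached by the algorithm is well behaved. Near stationarity only requires that *some* stationary pattern be realized nearby, so we study the union of the sets of offsets that realize one. Each set in this union can be entered along directions taken from one list of $2n$ vectors, whatever the depth. This forces the union to have a thin boundary layer, however many patterns it contains. The algorithm therefore ends near a stationary solution that it never has to identify.

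**Contributions and Significance.**

- We prove that, near any fixed point and for most offsets, approximate stationarity implies near stationarity (Theorem 4.2). No convexity, monotonicity or rank condition is needed.
- We propose NESRO, nested smoothing with resampled offsets. It finds a nearly stationary solution of (1) in smoothed polynomial time (Theorem 4.4). To our knowledge this is the first polynomial bound for networks of arbitrary depth, even for the Clarke subdifferential.
- We extend the guarantee to stochastic oracles (Corollary 4.5), and to constrained problems whose objective and constraints need not be weakly convex (Theorem 5.2).

## 2 Related work

**FCCO.** Smooth FCCO was analyzed in [8]. The non-smooth results [1, 2] adopt the near stationarity of weakly convex optimization [9]. Difference-of-convex compositions are treated in [10, 11]. The outer and nested smoothing used here, and the notion of approximate stationarity, are adapted from [1].

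**Stationarity without weak convexity.** Jordan et al. [5] smooth every gate of a network to compute Goldstein stationary points. Tian, Zhou and So [6] obtain near Clarke stationarity for certain two-layer networks. Even testing stationarity of a piecewise affine function is intractable [12, 13].

**Complementarity constraints.** Problem (1) is a program with complementarity constraints. Our local model is Griewank's piecewise linearization [14], and the optimality condition in Lemma A.3 is standard in that literature [15]. Generic linear independence is due to Scholtes and Stöhr [16]. Our inner loop combines a quadratic penalty on lifted variables [17] with projection onto the complementarity set, as in [18]. We do not claim the inner loop as new.

**Smoothed analysis.** As in Beier and Vöcking [20], we allow polynomial dependence on the inverse failure probability. Bounding a gap one coordinate at a time goes back to the isolating lemma [19] and to [20]. Our boundary estimate is also in the spirit of volume bounds for parallel sets [22]. Hanin and Rolnick [21] use random biases to bound the average density of kinks in a deep network. Such averages do not control the points chosen by an optimizer, which is attracted to kinks.

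## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms. Put $x=(w,z)$ and $g=(g_1,\dots,g_n)$. The Jacobian is $\nabla g=[\nabla_wg,\nabla_zg]\in\mathbb R^{n\times(d+n)}$, and $\nabla_zg$ is strictly lower triangular. The *forward pass* $t(w;b)$ is the unique solution of $t=g(w,[t]_+)+b$. Let $\mathcal D$ be the set of diagonal $n\times n$ matrices with entries in $[0,1]$. Running times count real arithmetic operations and random draws.

The regular subdifferential $\partial F(w;b)$ consists of the vectors $\xi$ such that

$$F(w';b)\ge F(w;b)+\langle \xi,w'-w\rangle-o(\|w'-w\|).$$

We use the same target as [1, Definition 3.1].

**Definition 3.1.** A point $w$ is an *$\epsilon$-stationary solution* if $\operatorname{dist}(0,\partial F(w;b))\le\epsilon$. It is a *nearly $\epsilon$-stationary solution* if it lies within distance $\epsilon$ of an $\epsilon$-stationary solution.

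At an $\epsilon$-stationary solution, no direction decreases $F$ at a rate greater than $\epsilon$.

**Assumption 3.2.** For some $G\ge10$, the maps $\nabla\ell$ and $\nabla g$ are bounded in norm by $G$ and are $G$-Lipschitz. Moreover, $\|(I-\nabla_zg(x)D)^{-1}\|\le G$ for all $x$ and all $D\in\mathcal D$.

**Remark.** The last condition says that backpropagated gradients do not explode. It is the only way in which depth enters our bounds. With $H$ layers, the norm is at most $\sum_{j<H}\|\nabla_zg\|^j$. This is polynomial for bounded depth, and also for any depth when $\|\nabla_zg\|\le1+O(\log n/H)$. In training problems, the assumption holds once weights and activations pass through a smooth clipping map that is the identity on a ball. The requirement $G\ge10$ only serves to absorb numerical constants.

**Assumption 3.3.** The offsets $b_1,\dots,b_n$ are independent, and each has a unimodal density bounded by $\phi$. For a fixed initial point $w_0$ and some $\Delta>0$, almost surely $F(w_0;b)-\inf_wF(w;b)\le\Delta$.

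**Remark.** This covers Gaussian or uniform noise of scale $1/\phi$ added to arbitrary offsets. The algorithm sees only the perturbed instance and need not know the densities. When $w$ is the input of a network, the offsets are its ordinary biases. When $w$ holds the weights, there is one fixed offset for each pair of a neuron and a data point.

## 4 Smoothing of Deep Non-smooth Compositions

The multi-level form of outer smoothing is the Moreau envelope in the offsets:

$$
\min_{b'}\Big\{F(w;b')+\frac{\|b'-b\|^2}{2\lambda}\Big\}
=\min_{t}\Big\{\ell(w,[t]_+)+\frac{\|g(w,[t]_+)+b-t\|^2}{2\lambda}\Big\}. \tag{2}
$$

For FCCO with hinge outer functions, this is the smoothed objective of [1] up to a rescaling of $\lambda$.

To describe its stationary points, call $s\in\{1,-1,0\}^n$ a *pattern*. We say that a vector $t$, or a pair of multipliers $y,\mu\in\mathbb R^n$, *fits* $s$ if the corresponding condition holds for every $i$:

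| | $s_i=1$ | $s_i=-1$ | $s_i=0$ |
|---|---|---|---|
| $t$ fits $s$ | $t_i\ge0$ | $t_i\le0$ | $t_i=0$ |
| $(y,\mu)$ fits $s$ | $y_i=\mu_i$ | $y_i=0$ | $0\le y_i\le\mu_i$ |

Here $\mu_i$ and $y_i$ play the role of derivatives of the objective with respect to the output and the input of gate $i$. Define the residual

$$S(x,y,\mu):=\nabla\ell(x)+\nabla g(x)^\top y-(0,\mu).$$

**Definition 4.1.** A point $w$ is an *approximate $(\alpha,\epsilon_0)$-stationary solution* of $F(\cdot;b)$ if there are $t$ and $(y,\mu)$ fitting a common pattern such that $x=(w,[t]_+)$ satisfies

$$\|g(x)+b-t\|\le\alpha,\qquad \|S(x,y,\mu)\|\le\epsilon_0.$$

This is the analogue of [1, Definition 4.1]. It does not imply near stationarity. For example, let $F(w;b)=-w/2+[w+b_1]_+-[w+b_2]_+$ and $b=0$. The origin is approximate $(0,0)$-stationary, with $\mu=(1,-1)$ and $y=(1/2,0)$. Yet $F$ has slope $-1/2$ everywhere.

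Our first theorem shows that such offsets are rare.

**Theorem 4.2.** Suppose Assumption 3.2 holds. Fix $\bar w\in\mathbb R^d$, $c\in\mathbb R^n$ and positive numbers $r,\delta,\alpha,\epsilon_0$ with

$$\epsilon_0\le\frac13,\qquad \delta^2\le\alpha\le\frac{\delta\epsilon_0}{nG^{12}}.$$

There is a Borel set $\mathcal E\subset\mathbb R^n$ with

$$\Pr_{b\sim N(c,r^2I)}[\,b\in\mathcal E\,]\le\frac{G^{14}n^2\alpha}{\epsilon_0\,r}$$

such that the following holds for every $b\notin\mathcal E$ with $\|b-c\|\le\delta$. If $F(\cdot;b)$ has an approximate $(\alpha,\epsilon_0)$-stationary solution within $\delta$ of $\bar w$, then it has a $G^3\epsilon_0$-stationary solution within $3\delta$ of $\bar w$.

**Remark.** The proof is in Appendix B. The approximate solution may depend on $b$ in any way, but $\bar w$ must be fixed before $b$ is drawn. The algorithm below is designed to provide this independence.

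### 4.1 A Double-loop Algorithm with Resampled Offsets

The algorithm first replaces $b$ with a slightly blurred copy $c$. Each outer iteration then adds fresh noise to $c$ and takes a proximal step on (2), with the smooth maps linearized.

A *$\delta$-accurate model* at $w_k$ is a tuple $(\bar t,h,A,B)$, with $B$ strictly lower triangular, such that $\bar z=[\bar t]_+$ and $\bar x=(w_k,\bar z)$ satisfy

$$\|g(\bar x)+c-\bar t\|\le\delta^2,\qquad\|h-\nabla\ell(\bar x)\|\le\delta,\qquad\|[A,B]-\nabla g(\bar x)\|\le\delta. \tag{3}$$

With exact oracles, one forward pass and one evaluation of the derivatives give a model with no error. Put $\tilde g(w,z)=\bar t+A(w-w_k)+B(z-\bar z)$.

We split $t=p-q$ into its positive and negative parts and write $u=w-w_k$. The variable $v=(u,p,q)$ ranges over

$$\mathcal C=\{(u,p,q):\ p\ge0,\ q\ge0,\ p_iq_i=0\text{ for all }i\}.$$

To project onto $\mathcal C$, replace each $p_i$ and $q_i$ by its positive part and set the smaller of the two to zero. For a noise vector $\beta_k$, the inner objective is

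$$
\Phi_k(v)=\langle h,(u,p-\bar z)\rangle+\frac{\|u\|^2}{2\nu}+\frac{\|e(v)\|^2}{2\lambda},\qquad e(v)=\tilde g(w_k+u,p)+\beta_k-(p-q). \tag{4}
$$

> **Algorithm 1: NESRO for solving (1)**
>
> 1. Draw $\beta_*\sim N(0,r^2I)$ and set $c=b-\beta_*$.
> 2. For $k=0,\dots,T-1$:
>    - Build a $\delta$-accurate model at $w_k$. Draw a fresh $\beta_k\sim N(0,r^2I)$.
>    - Solve $t=\tilde g(w_k,[t]_+)+\beta_k$ by a forward pass. Set $v=(0,[t]_+,[-t]_+)$.
>    - Repeat $v^-\leftarrow v$ and $v\leftarrow\operatorname{Proj}_{\mathcal C}(v^--\nabla\Phi_k(v^-)/L)$ until $L\|v-v^-\|\le\epsilon_0/G^2$.
>    - Set $w_{k+1}=w_k+u$, where $v=(u,p,q)$.
> 3. Output $w_\tau$, with $\tau$ uniform on $\{0,\dots,T-1\}$.

Given an accuracy $\epsilon\in(0,1]$ and a failure probability $\eta\in(0,1)$, let

$$\epsilon_0=\frac{\epsilon}{G^3},\qquad\delta_0=\frac{\eta^2\epsilon_0^2}{n^{5/2}G^{30}}.$$

For $0<\delta\le\delta_0$, set

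$$
r=\frac{\eta\delta\epsilon_0}{G^7\sqrt n},\quad\lambda=\delta^2,\quad\nu=\frac{3\delta}{\epsilon_0},\quad L=\frac{G^3}{\lambda},\quad T=\Big\lceil\frac{120\Delta}{\eta\delta\epsilon_0}\Big\rceil. \tag{5}
$$

The first guarantee needs no randomness in the instance. It says that a single output is nearly stationary for most nearby offsets.

**Theorem 4.3.** Suppose Assumption 3.2 holds. Fix any $c$ with $F(w_0;c)-\inf_wF(w;c)\le\Delta$, and run Steps 2 and 3 with the parameters (5). Let $\beta_*\sim N(0,r^2I)$ be independent of the run. With probability at least $1-\eta/2$, the output is a nearly $\epsilon$-stationary solution of $F(\cdot;c+\beta_*)$. Each inner loop takes at most $1+24G^{15}/(\delta\epsilon_0^3)$ steps in expectation.

Step 1 transfers this guarantee to the given offsets, which yields the main result.

**Theorem 4.4.** Suppose Assumptions 3.2 and 3.3 hold. Run NESRO with the parameters (5) and $\delta=\min\{\delta_0,\,1/(\phi\epsilon_0\sqrt n)\}$. With probability at least $1-\eta$ over $b$ and the algorithm, the output is a nearly $\epsilon$-stationary solution of $F(\cdot;b)$. The number of models built is

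$$
T=O\Big(1+\frac{\mathrm{poly}(G)\,\Delta\,n^{5/2}}{\eta^3\epsilon^3}+\frac{\Delta\,\phi\sqrt n}{\eta}\Big).
$$

The expected number of arithmetic operations is polynomial in $d,n,G,\Delta,\phi,1/\epsilon$ and $1/\eta$.

**Remark.** The proofs are in Appendix C. The number of oracle calls does not depend on $d$. The noise level enters additively, so offsets of scale $\epsilon^3/n^2$ already give the same order of $T$ as offsets of constant scale.

### 4.2 Stochastic Oracles and the Worst Case

In FCCO the smooth maps are usually expectations. Mini-batches then provide the models.

**Corollary 4.5.** In the setting of Theorem 4.4, suppose that $g_i$, $\nabla g_i$ and $\nabla\ell$ are available only through unbiased estimators of variance at most $\sigma^2$, where $\sigma>0$. Build each model from mini-batches of size $\lceil3n\sigma^2T/(\eta\delta^4)\rceil$. Then the output is a nearly $\epsilon$-stationary solution with probability at least $1-2\eta$. The sample complexity is polynomial and independent of $d$.

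The random offsets cannot be dropped unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For completeness, Appendix D gives a short reduction in the spirit of [12, 23].

**Proposition 4.6.** For $b=0$, finding a nearly $\epsilon$-stationary solution of (1) is NP-hard. This holds with one layer of gates, affine $\ell$ and $g$, initial gap at most $1$, and polynomially bounded $G$ and $1/\epsilon$.

## 5 Hinge Penalty Method for Constrained Optimization

Consider

$$\min_wF_0(w)\quad\text{s.t.}\quad F_j(w)\le0,\quad j=1,\dots,m. \tag{6}$$

Here $F_0=\ell_0(w,z)$ and $F_j=\ell_j(w,z)+b_{n+j}$, with $z$ computed as in (1). Following [1], we use the hinge penalty

$$\Psi=F_0+\rho V,\qquad V=\sum_{j=1}^m[F_j]_+.$$

The function $\Psi$ has the form (1) with $n+m$ gates. All these functions are directionally differentiable.

**Assumption 5.1.** There is $\varsigma>0$ such that, almost surely, every $w$ with $V(w)>0$ has a unit direction $\chi$ with $V'(w;\chi)\le-\varsigma$.

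For weakly convex constraints, this follows from the singular value condition in [1, Assumption 5.1].

**Theorem 5.2.** Suppose each pair $(\ell_j,g)$ satisfies Assumption 3.2 and Assumption 5.1 holds. Let $\rho=3G^3/\varsigma$, and suppose $\Psi$ and its $n+m$ offsets satisfy Assumption 3.3. Then, with probability at least $1-\eta$, NESRO applied to $\Psi$ returns a point within $\epsilon$ of an exactly feasible point $\hat w$ such that

$$F_0(w')\ge F_0(\hat w)-\epsilon\|w'-\hat w\|-o(\|w'-\hat w\|)\quad\text{for feasible }w'\to\hat w.$$

The expected running time is polynomial in $m$, $1/\varsigma$ and the quantities in Theorem 4.4.

The proof is in Appendix D.

## 6 Conclusions and Discussion

Small random offsets make near stationarity tractable for compositions of smooth maps and ReLU gates of any depth. They replace both weak convexity and the full-rank condition in the passage from approximate to near stationarity.

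The results have several limitations. The exponents are not optimized. In particular, Corollary 4.5 uses $O(\epsilon^{-14})$ samples, far more than the $O(\epsilon^{-5})$ of [1] for weakly convex problems, and we report no experiments. The algorithm does not exhibit the stationary solution near its output. Finally, our proof needs resampled offsets, so it does not cover plain stochastic gradient descent.

## Appendix A. Proofs of Technical Lemmas

We use $G\ge10$ throughout the appendices without further comment. The first two lemmas allow a general constant $K$, because we also apply them to linearized maps.

**Lemma A.1.** Suppose $\|\nabla g\|\le K$ and $\|(I-\nabla_zg\,D)^{-1}\|\le K$ everywhere, for all $D\in\mathcal D$. Then

$$\|t(w;b)-t(w';b')\|\le K^2\|w-w'\|+K\|b-b'\|,$$

and the same bound holds for $z=[t]_+$. In particular, Assumption 3.2 gives $|F(w;b)-F(w;b')|\le G^2\|b-b'\|$.

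*Proof.* Move along the segment from $(w,b)$ to $(w',b')$. Both $t$ and $z$ are Lipschitz along it. Almost everywhere $\dot z=D\dot t$, where $D_{ii}=1$ if $t_i>0$ and $D_{ii}=0$ otherwise. Differentiating $t=g(w,z)+b$ gives

$$\dot t=(I-\nabla_zg\,D)^{-1}(\nabla_wg\,\dot w+\dot b).$$

Integrating proves the claim. ∎

**Lemma A.2.** Suppose $\|(I-BD)^{-1}\|\le K$ for all $D\in\mathcal D$, and $(y,\mu)$ fits some pattern. Then $\|y\|\le K\|\mu-B^\top y\|$.

*Proof.* We have $y=D\mu$ for some $D\in\mathcal D$. Hence $(I-BD)^\top y=D(\mu-B^\top y)$. ∎

Suppose now that Assumption 3.2 holds, $(y,\mu)$ fits a pattern, and $\|S(x,y,\mu)\|\le1$. Lemma A.2 gives $\|y\|\le G(G+1)$. Therefore, for every $x'$,

$$\|S(x',y,\mu)-S(x,y,\mu)\|\le G(1+\|y\|)\|x'-x\|\le2G^3\|x'-x\|. \tag{7}$$

**Lemma A.3.** Suppose Assumption 3.2 holds. Let $\hat t=t(\hat w;b)$ and $\hat x=(\hat w,[\hat t]_+)$. Suppose $(y,\mu)$ fits the pattern $\operatorname{sign}(\hat t)$ and $\|S(\hat x,y,\mu)\|\le4\epsilon_0$. Then every neighborhood of $\hat w$ contains a $G^3\epsilon_0$-stationary solution.

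*Proof.* Let $t',z',x'$ correspond to a point $w'$ near $\hat w$. The nonzero entries of $\hat t$ keep their signs, so

$$\mu_i(z_i'-\hat z_i)-y_i(t_i'-\hat t_i)\ge0\quad\text{for all }i.$$

Indeed, the left side is zero when $\hat t_i\ne0$. When $\hat t_i=0$, it equals $\mu_i[t_i']_+-y_it_i'$, and $0\le y_i\le\mu_i$.

Since $t'-\hat t=g(x')-g(\hat x)$,

$$
\begin{aligned}
F(w';b)-F(\hat w;b)&=\ell(x')-\ell(\hat x)+\langle y,g(x')-g(\hat x)\rangle-\langle y,t'-\hat t\rangle\\
&\ge\langle S(\hat x,y,\mu),x'-\hat x\rangle-O(\|x'-\hat x\|^2).
\end{aligned}
$$

Lemma A.1 gives $\|x'-\hat x\|\le(1+G^2)\|w'-\hat w\|$. So for all small $\varrho>0$,

$$F(w';b)\ge F(\hat w;b)-5G^2\epsilon_0\|w'-\hat w\|\quad\text{whenever }\|w'-\hat w\|\le2\varrho.$$

Let $w'$ minimize $F(\cdot;b)+(5G^2\epsilon_0/\varrho)\|\cdot-\hat w\|^2$ over this ball. Comparing with the value at $\hat w$ shows that $\|w'-\hat w\|\le\varrho$, so $w'$ is interior. Hence $-(10G^2\epsilon_0/\varrho)(w'-\hat w)\in\partial F(w';b)$. This vector has norm at most $G^3\epsilon_0$. ∎

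## Appendix B. Proof of Theorem 4.2

We linearize at $\bar w$ and reduce to well-conditioned patterns. We then show that, for most offsets, if one such pattern is almost realized then some such pattern is realized with a margin. The margin lets us return to the nonlinear problem.

### B.1 Linearization and good patterns

Put $\bar t=t(\bar w;c)$, $\bar z=[\bar t]_+$, $\bar x=(\bar w,\bar z)$ and $[A,B]=\nabla g(\bar x)$. Let

$$\bar g(x)=g(\bar x)+\nabla g(\bar x)(x-\bar x),\qquad R=g-\bar g.$$

Lemma A.1 applies to $\bar g$ with $K=G$, and the forward pass of $\bar g$ at $(\bar w;c)$ is $\bar t$. Define

$$\kappa=\frac{\epsilon_0}{4nG^2},\qquad\gamma=\frac{nG^{12}\alpha}{\epsilon_0}.$$

The hypotheses give $G^6\alpha\le\gamma\le\delta\le\epsilon_0/G^{12}$. Consequently,

$$\|x-\bar x\|\le3G^2\delta\quad\Longrightarrow\quad\|R(x)\|\le5G^5\alpha\ \text{ and }\ 2G^3\|x-\bar x\|\le\epsilon_0. \tag{8}$$

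For a pattern $s$, let $Z_s=\{i:s_i=0\}$. Let $D_s\in\mathcal D$ have entry $1$ where $s_i=1$ and entry $0$ elsewhere. Put

$$M_s=(I-BD_s)^{-1},\qquad t^s(u,b)=M_s\big(g(\bar x)-B\bar z+Au+b\big).$$

If $t$ fits $s$, then $[t]_+=D_st$. Such a $t$ is therefore the forward pass of $\bar g$ at $(\bar w+u;b)$ if and only if $t=t^s(u,b)$.

Let $J_s$ consist of the rows of $M_sA$ indexed by $Z_s$. Call $s$ *good* if both of the following hold:

- Some $(y,\mu)$ fitting $s$ has $\|S(\bar x,y,\mu)\|\le3\epsilon_0$.
- $\|J_s^\top\omega\|\ge\kappa\|\omega\|$ for all $\omega\in\mathbb R^{Z_s}$.

Goodness does not depend on $b$.

For a good pattern, a small change of offsets can be compensated by a change in $u$. Define the linear map $\pi_s\xi=-J_s^\dagger(M_s\xi)_{Z_s}$, where $J_s^\dagger$ is the pseudoinverse, and let $\pi_s=0$ if $Z_s$ is empty. Then

$$t^s(u+\pi_s\xi,b+\xi)-t^s(u,b)=M_s(A\pi_s\xi+\xi),$$

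and this vector vanishes on $Z_s$. For $\|\xi\|\le G^6\alpha$,

$$
\|\pi_s\xi\|\le\frac{4nG^9\alpha}{\epsilon_0}\le\frac\gamma2,\qquad\|M_s(A\pi_s\xi+\xi)\|\le\frac{5nG^{11}\alpha}{\epsilon_0}\le\frac\gamma2. \tag{9}
$$

The next lemma is a quantitative form of Carathéodory's elimination argument.

**Lemma B.1.** If $t$ and $(y,\mu)$ fit a common pattern and $\|S(\bar x,y,\mu)\|\le2\epsilon_0$, then $t$ fits a good pattern.

*Proof.* Let $s$ be the common pattern. Suppose a unit vector $\omega$ supported on $Z_s$ has $\|J_s^\top\omega\|<\kappa$. Put $y'=M_s^\top\omega$ and $\mu'=B^\top y'$, so that $y'=\omega+D_s\mu'$. Thus $y'_i=\mu_i'$ when $s_i=1$, $y_i'=0$ when $s_i=-1$, and $y_i'=\omega_i$ when $s_i=0$. In particular, $\|y'\|\ge1$.

Replace $(y,\mu)$ by $(y+\theta y',\mu+\theta\mu')$ with $\theta\ge0$. This preserves the equalities required outside $Z_s$. It also preserves $\mu-B^\top y$, whose norm is at most $G+1$. By Lemma A.2, $\|y+\theta y'\|\le2G^2$ as long as the pair fits $s$.

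There is therefore a largest $\theta$ for which the pair fits $s$, and it is at most $4G^2$. At that value, one of the inequalities $0\le y_i\le\mu_i$ with $i\in Z_s$ is tight. Change $s_i$ to $-1$ if $y_i=0$, and to $1$ otherwise. The new multipliers fit the new pattern. So does $t$, because $t_i=0$.

The residual changes by $\theta(J_s^\top\omega,0)$, which has norm at most $4G^2\kappa=\epsilon_0/n$. Each repetition shrinks $Z_s$. After at most $n$ repetitions, the pattern is good. ∎

### B.2 The boundary layer

List the $2n$ pairs $(i,\pm1)$ in any order. For $j=0,\dots,2n$, let $m_j(i,\pm1)$ equal $\gamma$ on the first $j$ pairs and $-\gamma$ on the others.

Let $U_j$ be the set of $b\in\mathbb R^n$ for which there are a good pattern $s$ and a vector $u$ with $\|u\|\le3\delta/2$ such that

$$t_i^s(u,b)=0\quad(s_i=0),\qquad s_i\,t_i^s(u,b)\ge m_j(i,s_i)\quad(s_i\ne0).$$

We call $(s,u)$ a *witness*. The sets $U_0\supseteq\dots\supseteq U_{2n}$ are closed. In $U_0$, each sign may be violated by $\gamma$. In $U_{2n}$, each sign holds with margin $\gamma$. Define $\mathcal E=U_0\setminus U_{2n}$.

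**Lemma B.2.** If $b\sim N(c,r^2I)$, then $\Pr[b\in\mathcal E]\le2nG\gamma/r$.

*Proof.* Let $(i,\iota)$ be the $j$-th pair, and let $\mathbf 1_i$ be the $i$-th coordinate vector. Define

$$\chi=\begin{cases}\mathbf 1_i-B\mathbf 1_i,&\iota=1,\\-\mathbf 1_i,&\iota=-1.\end{cases}$$

For **every** pattern with $s_i=\iota$, we have $\chi=\iota(I-BD_s)\mathbf 1_i$. Hence

$$t^s(u,b+\theta\chi)=t^s(u,b)+\iota\theta\,\mathbf 1_i. \tag{10}$$

In words, moving along $\chi$ pushes gate $i$ away from its kink and cancels the effect on all later gates.

Take $b\in U_{j-1}\setminus U_j$, with a witness $(s,u)$ for $U_{j-1}$. Then $s_i=\iota$, since otherwise the same witness would work for $U_j$. By (10), $b+\theta\chi\in U_j$ for all $\theta\ge2\gamma$.

It follows that $U_{j-1}\setminus U_j$ meets each line parallel to $\chi$ in a set of diameter at most $2\gamma\|\chi\|$. Condition on the component of $b$ orthogonal to $\chi$. Since $\|\chi\|\le1+G$,

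$$\Pr[b\in U_{j-1}\setminus U_j]\le\frac{2\gamma(1+G)}{\sqrt{2\pi}\,r}\le\frac{G\gamma}{r}.$$

Summing over $j$ proves the lemma. ∎

### B.3 Completing the proof

We have $2nG\gamma/r\le G^{14}n^2\alpha/(\epsilon_0r)$, so $\mathcal E$ satisfies the stated bound. Now take $b\notin\mathcal E$ with $\|b-c\|\le\delta$. Let $w,t,y,\mu$ be as in Definition 4.1, with $\|w-\bar w\|\le\delta$.

*Step 1: $b\in U_0$.* We have $t=t(w;b')$ for some $b'$ with $\|b'-b\|\le\alpha\le\delta$. By Lemma A.1, the point $x=(w,[t]_+)$ satisfies

$$\|x-\bar x\|\le\delta+G^2\delta+2G\delta\le3G^2\delta.$$

By (7) and (8), $\|S(\bar x,y,\mu)\|\le2\epsilon_0$. Lemma B.1 shows that $t$ fits a good pattern $s$.

Next, $t=\bar g(x)+b+\xi$ with $\xi=b'-b+R(x)$, and (8) gives $\|\xi\|\le G^6\alpha$. Thus $t=t^s(w-\bar w,b+\xi)$. Put $u=w-\bar w-\pi_s\xi$. By (9), $\|u\|\le3\delta/2$. Also, $t^s(u,b)$ vanishes on $Z_s$ and lies within $\gamma/2$ of $t$. So $(s,u)$ is a witness for $U_0$.

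*Step 2: an exact forward pass with a good pattern.* Since $b\notin\mathcal E$, we have $b\in U_{2n}$. From now on, let $(s,u)$ be a witness for $U_{2n}$. It may be unrelated to the previous witness.

For $\|\xi\|\le G^6\alpha$, define

$$w_\xi=\bar w+u+\pi_s\xi,\qquad t_\xi=t^s(u+\pi_s\xi,b+\xi),\qquad x_\xi=(w_\xi,[t_\xi]_+).$$

By (9) and the margin $\gamma$, we have $\operatorname{sign}(t_\xi)=s$ and $\|w_\xi-\bar w\|\le2\delta$. Hence $t_\xi=\bar g(x_\xi)+b+\xi$. Lemma A.1, applied to $\bar g$, gives

$$\|x_\xi-\bar x\|\le2\delta+2G^2\delta+2G\delta\le3G^2\delta.$$

By (8), the continuous map $\xi\mapsto R(x_\xi)$ sends the ball $\|\xi\|\le G^6\alpha$ into itself. Brouwer's theorem gives a fixed point $\xi$. At that point $t_\xi=g(x_\xi)+b$, so $t_\xi=t(w_\xi;b)$.

*Step 3: stationarity.* Since $s$ is good, some $(y,\mu)$ fitting $s$ has $\|S(\bar x,y,\mu)\|\le3\epsilon_0$. By (7) and (8), $\|S(x_\xi,y,\mu)\|\le4\epsilon_0$. Lemma A.3 gives $G^3\epsilon_0$-stationary solutions arbitrarily close to $w_\xi$. One of them lies within $3\delta$ of $\bar w$. ∎

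## Appendix C. Convergence Analysis of NESRO

Fix an outer iteration, and write $\Phi=\Phi_k$ and $\beta=\beta_k$. In this appendix, $\bar t,\bar x,h,A,B$ refer to the model (3).

The parameters satisfy $\lambda\le\nu\le1/(4G^{10})$ and $\delta\le1/(2G)$. By (3) and a Neumann series,

$$\|h\|\le2G,\qquad\|[A,B]\|\le2G,\qquad\|(I-BD)^{-1}\|\le2G\quad(D\in\mathcal D).$$

For $v=(u,p,q)\in\mathcal C$, write $x=(w_k+u,p)$, $t=p-q$ and $e=e(v)$. Then $t$ is the forward pass of $\tilde g$ at $(w_k+u;\beta-e)$, while $\bar t$ is its forward pass at $(w_k;0)$. Lemma A.1 with $K=2G$ gives

$$\|x-\bar x\|\le5G^2(\|u\|+\|\beta\|+\|e\|). \tag{11}$$

Put $\tilde R=g(x)+c-\tilde g(x)$. By (3) and Taylor's theorem,

$$g(x)+c+\beta-t=\tilde R+e,\qquad\|\tilde R\|\le2\delta^2+G\|x-\bar x\|^2. \tag{12}$$

### C.1 The inner loop

**Lemma C.1.** The inner loop takes at most $1+24G^{15}/(\delta\epsilon_0^3)$ steps in expectation, and its output satisfies $\Phi(v)\le G^4\|\beta\|$. If also $\|u\|\le\delta$ and $\|\beta\|\le\delta$, then $w_{k+1}$ is an approximate $(G^8\delta^2,\epsilon_0)$-stationary solution of $F(\cdot;c+\beta)$.

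*Proof.* By (11), the linear term of $\Phi$ has absolute value at most $G^4(\|u\|+\|\beta\|+\|e\|)$ on $\mathcal C$. The initial point has $u=0$ and $e=0$, so its value is at most $G^4\|\beta\|$. Completing squares gives $\Phi\ge-G^4\|\beta\|-G^8\nu$ on $\mathcal C$.

The Hessian of $\Phi$ has norm at most

$$\frac1\nu+\frac{\|[A,B-I,I]\|^2}{\lambda}\le\frac{5G^2}{\lambda}\le\frac L2.$$

The projection gives $\langle\nabla\Phi(v^-),v-v^-\rangle+\frac L2\|v-v^-\|^2\le0$. Each step therefore decreases $\Phi$ by at least $\frac L4\|v-v^-\|^2$. For every step except the last, this exceeds $\epsilon_0^2\delta^2/(4G^7)$.

The expected total decrease is at most $2G^4r\sqrt n+G^8\nu\le2G^8\nu$. Substituting $\nu=3\delta/\epsilon_0$ proves the step count. Monotonicity proves the bound on $\Phi(v)$.

At termination, let

$$a=(a_u,a_p,a_q)=\nabla\Phi(v^-)+L(v-v^-),\qquad E=a-\nabla\Phi(v).$$

Then $\|E\|\le3\epsilon_0/(2G^2)$, and $v$ is a projection of $v-a/L$ onto $\mathcal C$. Hence $a_u=0$, and for each $i$:

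- If $p_i>0$, then $a_{p,i}=0$.
- If $q_i>0$, then $a_{q,i}=0$.
- If $p_i=q_i=0$, then $a_{p,i}\ge0$ and $a_{q,i}\ge0$.

So $y=a_q$ and $\mu=a_p+a_q$ fit the pattern $\operatorname{sign}(t)$.

Write $h=(h_w,h_z)$. The partial gradients of $\Phi$ are

$$\nabla_u\Phi=h_w+\frac{A^\top e}{\lambda}+\frac u\nu,\qquad\nabla_p\Phi=h_z+\frac{(B-I)^\top e}{\lambda},\qquad\nabla_q\Phi=\frac e\lambda.$$

Substituting them gives

$$h+[A,B]^\top y-(0,\mu)=-(u/\nu,0)-(E_u,E_p+E_q)+[A,B]^\top E_q.$$

When $\|u\|\le\delta$, the right side has norm at most $\epsilon_0/3+(\sqrt2+2G)\|E\|\le2\epsilon_0/3$. Lemma A.2 then gives $\|y\|\le2G(2G+1)$. It follows that

$$1+\|y\|\le5G^2,\qquad\|e\|=\lambda\|y-E_q\|\le5G^2\delta^2\le\delta.$$

If also $\|\beta\|\le\delta$, then (11) gives $\|x-\bar x\|\le15G^2\delta$. Using (12) and (3), we conclude that

$$\|g(x)+c+\beta-t\|\le(2+225G^5+5G^2)\delta^2\le G^8\delta^2,$$

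$$\|S(x,y,\mu)\|\le\frac{2\epsilon_0}3+(\delta+G\|x-\bar x\|)(1+\|y\|)\le\frac{2\epsilon_0}3+80G^5\delta\le\epsilon_0.$$

These are the two conditions of Definition 4.1. ∎

### C.2 The outer loop

**Lemma C.2.** Every outer iteration satisfies

$$F(w_{k+1};c)-F(w_k;c)\le-\frac{\|u\|^2}{4\nu}+2G^4\|\beta\|+G^{10}\|\beta\|^2+2G^4\delta^2.$$

*Proof.* By (3), $\ell(\bar x)=F(w_k;c')$ for some $c'$ with $\|c'-c\|\le\delta^2$. By (12), $\ell(x)=F(w_{k+1};c+\beta-\tilde R-e)$. Taylor's theorem and (3) give

$$\ell(x)\le\ell(\bar x)+\langle h,x-\bar x\rangle+\delta^2+G\|x-\bar x\|^2.$$

Since $F$ is $G^2$-Lipschitz in the offsets, these facts and (12) yield

$$F(w_{k+1};c)-F(w_k;c)\le\langle h,x-\bar x\rangle+G^2(\|\beta\|+\|e\|)+4G^2\delta^2+2G^3\|x-\bar x\|^2.$$

By (11), the last term is at most $G^{10}(\|u\|^2+\|\beta\|^2+\|e\|^2)$. By Lemma C.1,

$$\langle h,x-\bar x\rangle\le G^4\|\beta\|-\frac{\|u\|^2}{2\nu}-\frac{\|e\|^2}{2\lambda}.$$

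To finish, use $G^{10}\le1/(4\nu)\le1/(4\lambda)$ and $G^2\|e\|-\|e\|^2/(4\lambda)\le G^4\delta^2$. ∎

**Proof of Theorem 4.3.** Sum Lemma C.2 over $k$. Use $\mathbb E\|\beta_k\|\le r\sqrt n$ and $\mathbb E\|\beta_k\|^2=nr^2\le\delta^2$. Markov's inequality and (5) give

$$\Pr[\|w_{\tau+1}-w_\tau\|>\delta]\le\frac{12}{\delta\epsilon_0}\Big(\frac\Delta T+2G^4r\sqrt n+2G^{10}\delta^2\Big)\le\frac\eta5.$$

Also, $\Pr[\|\beta_\tau\|>\delta]\le nr^2/\delta^2\le\eta/10$.

Each $\beta_k$ is drawn after $w_k$ is determined, and $\tau$ is independent of the run. So, conditional on $w_\tau$, the vector $\beta_\tau$ has law $N(0,r^2I)$. Apply Theorem 4.2 with $\bar w=w_\tau$ and $\alpha=G^8\delta^2$. Its hypotheses hold because $\delta\le\delta_0$. We obtain

$$\Pr[c+\beta_\tau\in\mathcal E]\le\frac{G^{22}n^2\delta^2}{\epsilon_0r}=\frac{G^{29}n^{5/2}\delta}{\eta\epsilon_0^2}\le\frac\eta{10}.$$

Suppose none of these three events occurs. By Lemma C.1, $w_{\tau+1}$ is an approximate $(\alpha,\epsilon_0)$-stationary solution of $F(\cdot;c+\beta_\tau)$ within $\delta$ of $w_\tau$. By Theorem 4.2, this function has an $\epsilon$-stationary solution within $3\delta\le\epsilon$ of $w_\tau$.

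Finally, $(w_\tau,\beta_\tau)$ and $(w_\tau,\beta_*)$ have the same law. The conclusion therefore holds for $c+\beta_*$ with probability at least $1-\eta/2$. ∎

**Proof of Theorem 4.4.** A unimodal density bounded by $\phi$ has variation at most $2\phi$. Shifting it by $\theta$ changes the law by at most $\phi|\theta|$ in total variation distance. Condition on $\beta_*$ and use the independence of the offsets. This gives

$$d_{\mathrm{TV}}\big((b-\beta_*,\beta_*),\,(b,\beta_*)\big)\le\phi\,\mathbb E\|\beta_*\|_1\le nr\phi\le\eta/2.$$

The first pair is the actual $(c,\beta_*)$ of Algorithm 1. In the second pair, the first component is independent of $\beta_*$ and almost surely has initial gap at most $\Delta$. Theorem 4.3 applies to the second pair.

Hence, in the actual run, the output is nearly $\epsilon$-stationary for the offsets $c+\beta_*=b$ with probability at least $1-\eta$. Substituting $\delta$ into (5) gives

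$$T=\Big\lceil\frac{120\Delta}{\eta}\max\Big\{\frac{G^{39}n^{5/2}}{\eta^2\epsilon^3},\ \phi\sqrt n\Big\}\Big\rceil.$$

The step count in Lemma C.1 holds for every $c$, and each inner step costs $O(n(n+d))$ operations. ∎

**Proof of Corollary 4.5.** Let $N$ be the batch size. Compute $\bar t_1,\dots,\bar t_n$ in order, estimating each $g_i$ at the preceding outputs with a fresh batch. Then estimate the derivatives at $\bar x$, setting to zero the entries of $B$ on and above the diagonal.

Each of the three errors in (3) has conditional second moment at most $n\sigma^2/N$. The probability that any of the $T$ models is inaccurate is therefore at most $3n\sigma^2T/(N\delta^4)\le\eta$.

Consider an auxiliary run that replaces every inaccurate model with the exact one. Theorem 4.4 applies to this run, and it agrees with the actual run with probability at least $1-\eta$. ∎

## Appendix D. Proofs for Constraints and the Worst Case

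**Proof of Theorem 5.2.** Append the gates $[F_j]_+$ to the original ones. Let $C$ be the Jacobian of $(\ell_1,\dots,\ell_m)$ in $z$, and let $M=(I-\nabla_zg\,D)^{-1}$. For the enlarged composition, the inverse in Assumption 3.2 is

$$\begin{pmatrix}M&0\\CDM&I\end{pmatrix}.$$

So Assumption 3.2 holds for $\Psi$ with a constant polynomial in $G$, $m$ and $\rho$. By Theorem 4.4, with probability at least $1-\eta$ the output lies within $\epsilon$ of an $\epsilon$-stationary solution $\hat w$ of $\Psi$.

By Lemma A.1, $F_0$ is $2G^3$-Lipschitz. If $V(\hat w)>0$, Assumption 5.1 gives a unit direction $\chi$ with

$$\Psi'(\hat w;\chi)\le2G^3-\rho\varsigma<-1.$$

This contradicts $\epsilon$-stationarity, so $\hat w$ is feasible. Since $\Psi=F_0$ on the feasible set, the subgradient inequality for $\Psi$ gives the claim. ∎

**Proof of Proposition 4.6.** Take a 3-CNF formula on $N$ variables, with distinct variables in each clause. In this proof, subscripts on $w=(w_0,\dots,w_N)$ denote coordinates. Give the literal $l$ the value $l(w)=w_i$ if it is variable $i$, and $l(w)=w_0-w_i$ if it is the negation. Define

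$$P(w)=\sum_{i=1}^N\min\{|w_i|,|w_i-w_0|\}+\sum_{\text{clauses }Q}\Big[w_0-\sum_{l\in Q}l(w)\Big]_+,$$

$$F(w)=16P(w)+|w_0-1|.$$

The identity $\min\{|a|,|a'|\}=|a|+|a'|-\frac12|a+a'|-\frac12|a-a'|$ shows that one layer of gates suffices. Also $F\ge0$ and $F(0)=1$.

Let $\epsilon=1/(4(N+1))$, and let $w$ be $\epsilon$-stationary. Then $F'(w;\chi)\ge-\|\chi\|_\infty/4$ for all $\chi$. Take $\chi=-w$. Since $P$ is positively homogeneous and $\|w\|_\infty\le|w_0|+P(w)$,

$$16P(w)-w_0\le\big(|w_0|+P(w)\big)/4.$$

So either $w=0$, or $w_0>0$ and $P(w)\le w_0/10$.

In the second case, round $w/w_0$ to a Boolean vector $\omega$ with $\omega_0=1$. Each clause term at $\omega$ is an integer that is at most $P(w)/w_0<1$. Hence $\omega$ is a satisfying assignment. If the formula is unsatisfiable, then $w=0$.

Suppose the formula is satisfiable. Let $\omega$ be the rounding above, or any satisfying assignment with $\omega_0=1$ if $w=0$. Then $P(w+\theta\omega)\le P(w)$ for all $\theta\ge0$. If $w_0<1$, this gives $F'(w;\omega)\le-1$, a contradiction. Thus $w_0\ge1$.

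Comparing the zeroth coordinate of any nearly $\epsilon$-stationary solution with $1/2$ therefore decides satisfiability. ∎
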